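# Periodic Online Monge Dynamic Programs in Linear Space, and a Conditional Lower Bound for Two-Sided Medians

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the layered dynamic program $H(d,n)=\min_j\,(H(d-1,j)+W^{(d)}_{n,j})$, $1\le d\le D$, where $n$ grows by one at each step. Bar-Noy, Golin and Zhang showed that a step costs $O(D)$ amortized time if the weights have their *online Monge* property. After $N$ steps their algorithm can occupy $\Theta(DN)$ space, even when the input has size $O(N)$.

We ask whether this space is needed. For online Monge weights whose parameters are given, and which repeat with period $p$ in $d$, we maintain $H(D,n)$ and an optimal solution in $O(D)$ amortized time and $O(pN)$ space. In particular, $D$ medians on a directed or undirected line that grows at its right end can be maintained in $O(D)$ amortized time and $O(N)$ space. The earlier worst-case time bound is not retained.

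We also consider a line that grows at both ends. Assuming the Strong Exponential Time Hypothesis, for every $\varepsilon>0$ there is a constant $D$ for which the exact weighted $D$-median cost cannot be maintained in $O(N^{1-\varepsilon})$ amortized time.

**Keywords** Dynamic programming · Monge property · Space complexity · Medians

## 1 Introduction

Consider the dynamic programs (DPs) of the form

$$H(1,n)=W^{(1)}_{n,0},\qquad H(d,n)=\min_{d-1\le j\le n-1}\left(H(d-1,j)+W^{(d)}_{n,j}\right)\quad (2\le d\le D,\ n\ge d). \tag{1}$$

The values $H(d,\cdot)$ form *layer* $d$. A *path* is a sequence $0=r_0<r_1<\dots<r_d=n$, and its cost is $\sum_t W^{(t)}_{r_t,r_{t-1}}$. Thus $H(d,n)$ is the least cost of a path to $n$ with $d$ edges. We want $H(D,n)$ and a path that attains it.

For Monge weights, the SMAWK algorithm [1] finds $H(D,N)$ in $O(DN)$ time. It finishes one layer before starting the next, so old layers can be thrown away. Bar-Noy, Golin and Zhang [4] obtained the same total time online, under a stronger hypothesis, by advancing all $D$ layers together. This multiplies the space by $D$. As far as we know, it has not been asked whether that loss is a necessary part of being online. Our main result is that, in their applications, it is not.

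The rest of this section fixes the setting and states the results. Section 2 reviews the earlier work. Section 3 gives the algorithm and Sect. 4 applies it to medians. Section 5 proves the lower bounds for growth at both ends, and Sect. 6 lists open problems.

### 1.1 The Online Setting

**Definition 1** ([4]) Weights $W_{n,j}$, $0\le j<n$, have the *online Monge property* if

$$W_{n,j}-W_{n-1,j}=c_n+\delta_j\beta_n\qquad(0\le j<n-1), \tag{2}$$

where $\beta_n\ge0$ and $\delta_0\ge\delta_1\ge\cdots$.

**Definition 2** The DP (1) has *period* $p$, where $1\le p\le D$, if $W^{(d+p)}=W^{(d)}$ whenever $d+p\le D$.

We work under the following conditions.

(A1) At step $n$, the numbers $c_n,\beta_n,\delta_{n-1}$ and $W_{n,n-1}$ are revealed for each of the $p$ weight functions.

(A2) The answer for $n$ is due before step $n+1$ begins, and the number $N$ of steps is unknown.

An arithmetic operation or comparison takes unit time. Space is the total count of stored numbers, including any input that the algorithm keeps.

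Our running example is the *$D$-median problem*. There are users at distinct positions $v_i$ on a line, with positive weights $w_i$. We choose $D$ users as servers so as to minimize the weighted sum of the distances from the users to their servers. On the *undirected* line each user goes to its nearest server. On the *directed* line it goes to the nearest server at or to the left of its position. The leftmost user must then be a server; unlike [4], we count it among the $D$.

In the *one-sided* problem each new user arrives to the right of all earlier ones. In the *two-sided* problem it may arrive at either end.

### 1.2 The Results

For online Monge weights, the algorithm of [4] computes $H(1,n),\dots,H(D,n)$ in $O(D)$ amortized and $O(D\log N)$ worst-case time per step. Its space can reach $\Theta(DN)$ even for period 1 (Sect. 4.1). We prove

**Theorem 3** *Suppose that the DP* (1) *has period $p$ and that its weights have the online Monge property. Under* (A1) *and* (A2), *there is a deterministic algorithm that outputs $H(D,n)$ and an optimal path at every step $n\ge D$. The first $N$ steps take $O(DN)$ time and $O(pN)$ space.*

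**Corollary 4** *The one-sided $D$-median problem, on the directed or the undirected line, can be solved in $O(D)$ amortized time per user and $O(N)$ space. Both the cost and the servers are reported after each arrival.*

The time is proportional to the size of the output, and the space to the size of the input. Two features of [4] are given up. Our worst-case bound for a single step is only $O(pN)$, and we do not compute $H(d,n)$ for every $d<D$.

The name "one-sided" in [4] already points to the second question that we answer. Recall the Strong Exponential Time Hypothesis (SETH) [13]: for every $\eta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be decided in $O(2^{(1-\eta)\nu})$ time. The next two theorems refer to a RAM with words of $O(\log N)$ bits.

**Theorem 5** *Assume SETH. For either kind of line and every $\varepsilon>0$, there are constants $D$ and $c$ such that the two-sided $D$-median problem cannot be solved in $O(N^{1-\varepsilon})$ amortized time per user. This holds even if only the optimal cost is reported, all arrivals are known in advance, and all positions and weights are integers of absolute value at most $N^c$.*

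For constant $D$, solving the problem afresh after each arrival takes $O(N)$ time. So, under SETH, the exponent of that method cannot be improved: no bound of the form $f(D)N^{1-\varepsilon}$ is possible.

For very few servers we have a different reduction. The *$(\max,+)$-convolution* of $a_1,\dots,a_n$ and $b_1,\dots,b_n$ consists of the values $\max_{i+j=\ell}(a_i+b_j)$.

**Theorem 6** *The $(\max,+)$-convolution of two sequences of $n$ polynomially bounded integers reduces, in $O(n)$ time, to $O(n)$ arrivals in the two-sided problem. This holds with $D=2$ on the undirected line and with $D=3$ on the directed line.*

## 2 More Background

### 2.1 The Lower Envelope

Put $P_n=c_1+\dots+c_n$, $x_n=\beta_1+\dots+\beta_n$ and $Q_j=W_{j+1,j}-P_{j+1}-\delta_jx_{j+1}$. Summing (2) gives

$$W_{n,j}=P_n+Q_j+\delta_jx_n. \tag{3}$$

We store these parameters, which takes $O(pN)$ space. Since $x_n$ is nondecreasing and $\delta_j$ is nonincreasing, (3) implies the Monge inequality

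$$W_{n,j}+W_{n',j'}\le W_{n',j}+W_{n,j'}\qquad(j\le j'<n\le n'). \tag{4}$$

We use the data structure of [4, Sects. 3 and 4.1] in the following form.

**Lemma 7** ([4]) *For weights of the form* (3), *there is a structure that supports the following operations in $O(1)$ amortized time.*

1. Add$(j,h_j)$, *for increasing values of $j$.*
2. Query$(n)$, *for increasing values of $n$ that exceed every added index. It returns the minimum of $h_j+W_{n,j}$ over the added $j$, and the largest $j$ that attains it.*

*The structure is a list of added indices. After a query, it contains no index smaller than the one returned.*

*Proof* Represent $j$ by the line $h_j+Q_j+\delta_jx$, so that a query asks for the lowest line at $x_n$. Break ties in favor of larger indices. Keep the lines that win somewhere at or to the right of the last query point. Their left-to-right order is the order of their indices.

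A new line wins on a ray going to the right, or nowhere. The latter happens only if it is parallel to the last line and above it. So Add deletes a suffix of the list and appends at most one line, and Query deletes a prefix. Each line is deleted at most once. □

### 2.2 Earlier Work on Space

The online median algorithms of Auletta et al. [3] and Fleischer et al. [9] are, as explained in [4], special cases of the method that advances all layers together.

Linear space is known offline. Golin and Zhang [10] recover an optimal path in $O(DN)$ time and $O(N)$ space, in the spirit of Hirschberg's method [12]. For arbitrary Monge weights of period 1, Chi and Lian [8] recently achieved $O(N\log(D+1))$ time and $O(N)$ space. Running either algorithm after each arrival costs $\Omega(N)$ per step.

Our algorithm rests on the classical fact that optimal paths interleave, which is proved by exchanging their tails [2, 7]. In [8, Lemma 4.5] this fact is used to change the number of edges by one in linear time, by searching only between consecutive vertices of the old path. Our contribution is to keep the values inside such intervals from one step to the next, so that none is ever computed twice. Evaluating layers only on demand also appears in the length-limited coding algorithm of Katajainen et al. [14].

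### 2.3 Earlier Lower Bounds

For dynamic clustering in general metric spaces, there are lower bounds on the update time that are nearly linear in the number of centers [6, 11]. They say nothing when that number is constant. Our reduction from SAT uses two standard devices: splitting the variables into blocks, as in Williams [15], and packing a polynomial into an integer by Kronecker substitution.

## 3 The Main Algorithm

This section proves Theorem 3. The case $D=1$ is immediate from (3), so let $D\ge2$. The idea is to let the lower layers lag behind the input. Each layer is advanced only as far as the current optimal path shows to be necessary.

### 3.1 The Windows

Let $\pi(d,n)$ be the largest $j$ that attains the minimum in (1), and let $\pi(1,n)=0$. Following these pointers from $(d,n)$ gives an optimal path, which we call *canonical*.

**Lemma 8** *Whenever both sides are defined,*

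$$\pi(d,n)\le\pi(d,n+1)\qquad\text{and}\qquad\pi(d,n)\le\pi(d+p,n).$$

*Proof* Both claims are trivial for $d=1$, so let $d\ge 2$. The index $\pi(d,n)$ is at least as good as every smaller index for $H(d,n)$. By (4), it remains so for $H(d,n+1)$. This proves the first inequality.

For the second, let $r_0,\dots,r_d$ and $r'_0,\dots,r'_{d+p}$ be the canonical paths to $n$, and suppose that $r_{d-1}>r'_{d+p-1}$. Let $t$ be the least index with $r_t>r'_{t+p}$. Then $1\le t\le d-1$ and

$$r_{t-1}\le r'_{t+p-1}<r'_{t+p}<r_t.$$

Exchange the tails to obtain the paths

$$r_0,\dots,r_{t-1},r'_{t+p},\dots,r'_{d+p}\qquad\text{and}\qquad r'_0,\dots,r'_{t+p-1},r_t,\dots,r_d,$$

which have $d$ and $d+p$ edges. By periodicity, every retained edge keeps its weight function. By (4), the two new edges together cost no more than the two they replace. Hence both new paths are optimal. But the next-to-last vertex of the second path is $r_{d-1}>\pi(d+p,n)$, a contradiction. □

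For $n\ge D$, write $r_0(n),\dots,r_D(n)$ for the canonical path of $(D,n)$.

**Definition 9** For $1\le d\le D$, the *window* of layer $d$ at step $n$ is the integer interval

$$I_d(n)=[\,r_d(n),\,e_d(n)\,],\qquad\text{where } e_d(n)=r_{\min(d+p,\,D)}(n).$$

We also set $I_0(n)=\{0\}$ and $e_0(n)=0$.

The next lemma says that the windows are closed under the recurrence, contain the next solution, and are small in total.

**Lemma 10** *For every $n\ge D$:*

1. *If $1\le d\le D$ and $j\in I_d(n)$, then $\pi(d,j)\in I_{d-1}(n)$.*
2. *If $0\le d<D$, then $r_d(n+1)\in I_d(n)$.*
3. $\sum_{d=1}^D|I_d(n)|\le pn+D$.

*Proof* We omit the argument $n$. Part 1 is trivial for $d=1$. For $d\ge2$, Lemma 8 gives $\pi(d,j)\ge\pi(d,r_d)=r_{d-1}$. If $d+p\le D$, it also gives

$$\pi(d,j)\le\pi(d,r_{d+p})\le\pi(d+p,r_{d+p})=r_{d+p-1}=e_{d-1}.$$

If $d+p>D$, then $e_{d-1}=n>\pi(d,j)$.

For part 2, the vertex $r_{D-1}(n+1)=\pi(D,n+1)$ lies in $[\pi(D,n),n]=I_{D-1}$. Now apply part 1 repeatedly.

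For part 3, $e_d-r_d$ is the total length of at most $p$ consecutive edges of the path. Each edge is counted for at most $p$ values of $d$. □

By part 2, neither end of a window ever moves to the left.

### 3.2 The Data Structure

For each layer $d\ge1$ we keep two objects.

- A linked list $T_d$ holds the pairs $(H(d,j),\pi(d,j))$ for an interval of indices $j$. We write $\mathrm{last}(d)$ for its right end. Initially $T_d$ is empty and $\mathrm{last}(d)=d-1$.
- An envelope $Z_d$, as in Lemma 7, uses the weights $W^{(d)}$. It receives the values $H(d-1,j)$ in order from $T_{d-1}$, and keeps a pointer to the last one received.

The list $T_0$ permanently holds the single value $H(0,0)=0$. The invariant at the end of step $n\ge D$ is

(I) $T_d$ holds the correct entries for exactly the indices in $I_d(n)$, and the last query to $Z_d$ was $e_d(n)$.

### 3.3 Moving the Windows

Figure 1 gives the algorithm. It finds the new path inside the old windows, and only then moves the windows.

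```
Extend(d, e):
    For j from last(d)+1 to e
        Add to Z_d every entry i <= j-1 of T_{d-1} not yet added;
        Append the result of Query(j) on Z_d to T_d;

1. // Step n = D.
   Set r_d = d for 0 <= d <= D;
   For d from 1 to D:  Extend(d, r_{min(d+p,D)});
   Output H(D,D) and r_0, ..., r_D;

2. // Each step n > D.
   2.1  Extend(D, n);
   2.2  r_D = n;
        For d from D down to 1:  r_{d-1} = pi(d, r_d), read from T_d;
        Output H(D,n) and r_0, ..., r_D;
   2.3  For d from 1 to D-1:  Extend(d, r_{min(d+p,D)});
   2.4  For d from 1 to D:  delete the entries j < r_d from T_d;
```

**Fig. 1** The linear-space algorithm

**Lemma 11** *Every step $n\ge D$ gives the correct output and establishes* (I).

*Proof* We show at the same time that no entry is deleted from $T_{d-1}$ before $Z_d$ has received it. Note that a query $j$ to $Z_d$ sees only indices that are legal in (1). Its answer is therefore correct as soon as $\pi(d,j)$ is among them.

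Let $n>D$, and assume (I) for $n-1$. The list $T_{D-1}$ ends at $n-1$, so the query in 2.1 sees every legal index. By Lemma 10(2), the other entries needed in 2.2 are stored. So the output is correct.

Consider 2.3, by induction on $d$. A new index $j$ of layer $d$ satisfies

$$r_d(n)\le e_d(n-1)<j\le e_d(n),$$

so $j\in I_d(n)$. By Lemma 10(1), $\pi(d,j)\le\min(j-1,e_{d-1}(n))$. The list $T_{d-1}$ already reaches $e_{d-1}(n)$, so $Z_d$ receives $\pi(d,j)$ before the query, and the new entry is correct. Part 2.4 then restores (I). The same induction applies at step $D$, where the new indices of layer $d$ are exactly those of $I_d(D)$.

Finally, the last query to $Z_d$ returned $\pi(d,e_d(n))\ge r_{d-1}(n)$. Hence $Z_d$ has received every entry that 2.4 deletes from $T_{d-1}$, and its pointer into that list stays valid. □

### 3.4 Running Time and Space

Each entry $(d,j)$ is computed, added to an envelope, and deleted at most once. In 2.2 we find $r_d$ by walking from the left end of $T_d$, and every entry passed on the way is deleted in 2.4. The remaining work is $O(D)$ per step. By Lemma 7, the total time is $O(DN)$.

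At the end of step $n$, Lemmas 7 and 10(1) show that all indices held by $Z_d$ lie in

$$[\pi(d,e_d(n)),\,e_{d-1}(n)]\subseteq I_{d-1}(n).$$

During a step, only entries of the new windows are created. So at all times the lists and envelopes hold only entries of the old and new windows. By Lemma 10(3), there are $O(pn)$ of these. This proves Theorem 3. It also bounds the time of a single step by $O(pn)$.

The theorem contains a trade-off. If $s\le D$ is a multiple of $p$, then $s$ is also a period. With this period, the window of every layer $d\ge\max(1,D-s)$ ends at $n$. The values $H(d,n)$ of all these layers are thus available in $O(D)$ amortized time and $O(sN)$ space.

## 4 Applications

We now prove Corollary 4. The paging DP of [4, Sect. 5.2] has period 1, so Theorem 3 applies to it as well.

### 4.1 D-Medians on a Directed Line

As in [4], every layer uses

$$W_{n,j}=\sum_{l=j+1}^n w_l(v_l-v_{j+1}),$$

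the cost of serving users $j+1,\dots,n$ from $v_{j+1}$. Equation (2) holds with $c_n=w_nv_n$, $\beta_n=w_n$ and $\delta_j=-v_{j+1}$. Theorem 3 applies with $p=1$.

The following instance shows that the envelopes of [4] can indeed have total size $\Omega(DN)$. Let $3\le D\le N/2$, $m=N-D$ and $G=N^6$. Place heavy users of weight $N^9$ at $-D+1,\dots,-1$, and one of weight $N^{12}$ at $0$. For $1\le u\le m$, place a light user of weight $u$ at $G+u$.

Fix $3\le d\le D$. On a prefix that contains all heavy users, an optimal choice of $d-1$ servers includes $0$ and no light user. At step $N$, layer $d$ of [4] holds the lower envelope, for $x\ge0$, of the lines

$$H(d-1,j)+W_{N,j}-v_{j+1}x.$$

For $x\ge G/2$, such a line is negative if $v_{j+1}$ is light and nonnegative if it is heavy. The lines of light users $u$ and $u+1$ cross at $x=u(G+u)-\sum_{l=u+1}^m l$. These crossings exceed $G/2$ and strictly increase with $u$. Hence all $m$ light lines appear on each of these $D-2$ envelopes.

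### 4.2 D-Medians on an Undirected Line

Replace user $i$ by two *items* at positions $u_{2i-1}=u_{2i}=v_i$, with weights $\omega_{2i-1}=0$ and $\omega_{2i}=w_i$. Put $u_0=v_1$. Use $2D$ layers, with

$$W^{\rm odd}_{n,j}=\sum_{l=j+1}^n\omega_l(u_n-u_l),\qquad W^{\rm even}_{n,j}=\sum_{l=j+1}^n\omega_l(u_l-u_j).$$

The cost of a path is the cost of serving items $r_{2t-2}+1,\dots,r_{2t}$ from position $u_{r_{2t-1}}$, for $1\le t\le D$. Conversely, an optimal solution divides the users into $D$ nonempty intervals. An interval $a+1,\dots,b$ with server $i$ gives the path vertices $2a<2i-1<2b$. So $H(2D,2n)$ is the optimal cost for $n$ users.

The differences in (2) are, respectively,

$$(u_n-u_{n-1})\sum_{l=j+1}^{n-1}\omega_l\qquad\text{and}\qquad\omega_n(u_n-u_j).$$

For odd layers take $\beta_n=u_n-u_{n-1}$ and $\delta_j=-\sum_{l\le j}\omega_l$. For even layers take $\beta_n=\omega_n$ and $\delta_j=-u_j$. Theorem 3 applies with $p=2$, and Corollary 4 follows.

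## 5 The Two-Sided Problem

We build instances in which the servers behave like a chain of springs. Arrivals at the two ends stretch the chain. The tension fixes the distances between the servers but leaves the chain free to slide, and small perturbations of the input decide where it settles.

### 5.1 The Progression Problem

**Definition 12** Fix $K\ge2$. An instance of the *progression problem* consists of integers $\theta_1<\dots<\theta_K$, tables $f_1,\dots,f_K:\{-m,\dots,m\}\to\{0,\dots,U\}$, and a positive integer $L$ with $L\max_t|\theta_t|\le m$. The task is to compute

$$F(\ell)=\max_i\sum_{t=1}^K f_t(i+\theta_t\ell)\qquad(1\le\ell\le L),$$

where $i$ ranges over the integers for which all $K$ arguments lie in $[-m,m]$.

The choice $i=0$ is always allowed. For $1\le t<K$, put

$$g_t=\theta_{t+1}-\theta_t,\qquad\Lambda=(KU+1)\,g_1\cdots g_{K-1},\qquad\kappa_t=\Lambda/g_t,$$

and let $\kappa_0=\kappa_K=0$. For $z\in\{-m,\dots,m\}^K$, define

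$$E_\ell(z)=\sum_{t=1}^{K-1}\kappa_t(z_{t+1}-z_t)^2+2\Lambda\ell\,(z_1-z_K)-\sum_{t=1}^K f_t(z_t). \tag{5}$$

**Lemma 13** $\min_zE_\ell(z)=-\Lambda\ell^2(\theta_K-\theta_1)-F(\ell)$.

*Proof* Completing the squares gives

$$E_\ell(z)=\sum_{t=1}^{K-1}\kappa_t(z_{t+1}-z_t-g_t\ell)^2-\Lambda\ell^2(\theta_K-\theta_1)-\sum_{t=1}^K f_t(z_t).$$

A nonzero square costs more than $KU$, while the last sum lies in $[0,KU]$. So all squares vanish at the minimum. They vanish exactly when $z_t=i+\theta_t\ell$ for some integer $i$. □

The next two subsections prove the following lemma, one for each kind of line.

**Lemma 14** *For fixed $K$, the progression problem reduces in $O(m)$ arithmetic operations to $\Theta(m)$ arrivals in the two-sided problem. Here $D=K$ on the undirected line and $D=K+1$ on the directed line. All positions and weights are integers bounded by a polynomial in $m$ and $U$.*

In both cases a fixed set of users arrives first, from left to right. Then come $L$ *rounds*, each of which adds one user at each end. The optimal cost after round $\ell$ will determine $\min_zE_\ell(z)$.

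### 5.2 The Undirected Line

Let $G$ be a large integer, chosen below. There are three kinds of users.

- *Cluster* $t$, for $1\le t\le K$, has users at $2tG+2b$ for the integers $|b|\le m$. Their weights are chosen below.
- *Gap* $t$, for $1\le t<K$, has users of weight $\kappa_t$ at $(2t+1)G+b$ for the integers $|b|\le2m$.
- Round $\ell$ adds *outer* users of weight $\Lambda$ at $2G-2m-\ell$ and $2KG+2m+\ell$.

Suppose first that each cluster $t$ has one server, at $2tG+2z_t$. User $b$ of gap $t$ is then at distance

$$\min(G+b-2z_t,\ G+2z_{t+1}-b)=G+z_{t+1}-z_t-|b-z_t-z_{t+1}|$$

from its server. For an integer $|s|\le2m$ we have $\sum_{|b|\le2m}|b-s|=s^2+2m(2m+1)$. So, up to an additive constant, gap $t$ costs

$$\kappa_t\left[(4m+1)(z_{t+1}-z_t)-(z_t+z_{t+1})^2\right]. \tag{6}$$

We choose the weights in cluster $t$ so that its cost is, up to an additive constant, $\psi_t(z_t)$, where

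$$\psi_t(z)=2(\kappa_{t-1}+\kappa_t)z^2+(4m+1)(\kappa_t-\kappa_{t-1})z-f_t(z). \tag{7}$$

The second differences of $\psi_t$ are at least $4(KU+1)-2U>0$. For $|b|<m$, give user $b$ one quarter of the second difference at $b$ as its weight. The total cost of these users then differs from $\psi_t$ by an affine function of $z$. The two end users contribute an affine function whose slope is twice the difference of their weights. We choose that difference to supply the missing slope.

Let $S$ be the total weight of the gap users and all $2L$ outer users. Give the lighter end user of each cluster the weight $4S+2$. Let $S'$ be the total weight of the clusters, and put $G=4mS'+1$. All weights are multiples of $1/4$, so $G$ is an integer, and $G>8m$.

After round $\ell$, the outer users cost $2\Lambda\ell(z_1-z_K)$ plus a term independent of $z$. Adding (6) and (7) over all $t$, we find that the total cost is $E_\ell(z)+\gamma(\ell)$, where $\gamma(\ell)$ does not depend on $z$. All values $\gamma(\ell)$ can be found in $O(m)$ operations by evaluating the cost at $z=0$.

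It remains to show that an optimal solution has one server in each cluster. Any such solution costs at most

$$2SG+4mS'<(2S+1)G.$$

If no server lies within $G/2$ of $2tG$, the two end users of cluster $t$ alone cost at least $2(4S+2)G/4=(2S+1)G$. So an optimal solution has exactly one server within $G/2$ of each point $2tG$, and this server serves all of cluster $t$.

Suppose that it lies outside the span of the cluster, at distance $\Delta>0$. Moving it to the nearer end user saves at least $(8S+4)\Delta$ in the cluster and loses at most $S\Delta$ elsewhere. Hence it belongs to the cluster. Multiplying all weights by 4 completes the reduction.

### 5.3 The Directed Line

A *chain* is a sequence of points $(X_0,Y_0),\dots,(X_M,Y_M)$ that increases strictly in both coordinates. It describes $M$ users: user $l$, for $0\le l<M$, has position $Y_l$ and weight $X_{l+1}-X_l$. With servers $0=s_0<\dots<s_K<M$ and $s_{K+1}=M$, the cost is

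$$\sum_{l<M}Y_l(X_{l+1}-X_l)-\sum_{t=0}^K Y_{s_t}(X_{s_{t+1}}-X_{s_t}). \tag{8}$$

The first sum does not depend on the servers. We call the second the *area*; the goal is to maximize it.

Put $\mu_0=\mu_K=2\Lambda$, $\mu_{K+1}=1$, and $\mu_t=2\kappa_t$ for $1\le t<K$. Let $\sigma_t=\mu_0+\dots+\mu_t$. Define $\chi_0=\chi_{K+1}=0$ and

$$\chi_t(z)=(\mu_t-\kappa_{t-1}-\kappa_t)z^2+f_t(z)\qquad(1\le t\le K).$$

*Cluster* $t$, for $0\le t\le K+1$, consists of the points

$$\bigl(tG+z,\ \ \sigma_tG+\mu_tz+\chi_t(z)/G\bigr),\qquad z=-m,\dots,m.$$

All of $\mu_t,\sigma_t,\chi_t$ are bounded by a polynomial in $m$ and $U$, independently of $G$. So each requirement below that $G$ be large is met by a polynomially bounded integer. The first requirement is that the points form a chain.

After round $\ell$, the instance is the part of the chain from point $-\ell$ of cluster $0$ to point $\ell$ of cluster $K+1$. The initial instance has $\ell=0$, and each round adds one user at each end.

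For any choice of servers, expand the area in powers of $G$. The coefficient of $G^2$ is $\sum_{t=0}^K\sigma_{t^*}$, where $t^*$ is the last cluster at or before $t$ that contains a server. It equals $\sum_{t=0}^K\sigma_t$ if each of the clusters $1,\dots,K$ contains a server, and is smaller by at least 1 otherwise. For large $G$, an optimal solution therefore takes one point $z_t$ from each of these clusters.

With $z_0=-\ell$ and $z_{K+1}=\ell$, the area of such a solution is

$$\sum_{t=0}^K\bigl(\sigma_tG+\mu_tz_t+\chi_t(z_t)/G\bigr)(G+z_{t+1}-z_t).$$

The coefficient of $G$ telescopes to $\sigma_K\ell$. By (5), the coefficient of $G^0$ is

$$\sum_{t=0}^K\bigl(\mu_tz_t(z_{t+1}-z_t)+\chi_t(z_t)\bigr)=-E_\ell(z)-2\Lambda\ell^2.$$

For large $G$, the term in $1/G$ has absolute value less than $1/2$. So the integer $\min_zE_\ell(z)$ is obtained from the optimal cost by removing known terms and rounding. Multiplying all positions by $G$ makes them integers. This completes the proof of Lemma 14. □

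### 5.4 Encoding Satisfiability

A table $f_t$ sees only the number $i+\theta_t\ell$, which carries little more than half of the information in the pair $(i,\ell)$. We encode a truth assignment in this pair so that any $k$ variables can be read from a single such number.

*Proof of Theorem 5* We may assume $\varepsilon<1$. Choose $k$ from SETH with $\eta=\varepsilon/5$, and put $h=\lceil4k/\varepsilon\rceil$. Take a $k$-CNF formula with $\nu$ variables and $M=O(\nu^k)$ clauses, where $\nu$ is large.

Split the variables into $2h$ blocks of size at most $s=\lceil\nu/(2h)\rceil$. Choose a prime $q$ with $2^s<q\le2^{s+1}$. For large $\nu$ we have $q>2h$. A residue modulo $q$ assigns values to a block through its low-order bits, and every assignment to the block arises in this way.

Call a polynomial *admissible* if it has degree $h-1$ and all its coefficients lie in $\{1,\dots,q\}$. A pair $(A,B)$ of admissible polynomials gives block $b$ the residue

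$$\begin{cases}A(b)\bmod q,&1\le b\le h,\\ \bigl(A(b)+(2h)!\,B(b)\bigr)\bmod q,&h<b\le2h.\end{cases} \tag{9}$$

Every truth assignment comes from some pair. Indeed, we can interpolate $A$ modulo $q$ at $1,\dots,h$, and then $B$ at $h+1,\dots,2h$, since $(2h)!$ is invertible modulo $q$.

For each $k$-element set $J\subseteq\{1,\dots,2h\}$, let $\Theta_J$ be the polynomial of degree less than $k$ that satisfies, for $b\in J$,

$$\Theta_J(b)=0\ \text{ if } b\le h,\qquad\Theta_J(b)=(2h)!\ \text{ if } b>h.$$

Its coefficients are integers, because the Lagrange denominator at $b$ divides $(b-1)!\,(2h-b)!$, which divides $(2h)!$. By (9), the residues of all blocks in $J$ are values modulo $q$ of the single polynomial $A+\Theta_JB$.

Let $K$ be the number of distinct polynomials $\Theta_J$. It depends only on $h$ and $k$. Since $h\ge k$, the constants $0$ and $(2h)!$ are among them, so $K\ge2$.

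There is an integer $C=C(h,k)$ such that all coefficients of $A$, $B$, $\Theta_J$ and $A+\Theta_JB$ lie in $[-Cq,Cq]$. Put $R=2Cq+1$. Every integer $z$ is the value at $R$ of exactly one polynomial $\widetilde z$ with integer coefficients in this range. Let $\theta_1<\dots<\theta_K$ be the numbers $\Theta_J(R)$, and put

$$L=R^h,\qquad m=R^{h+k}.$$

Then $L\max_t|\theta_t|\le m$. For admissible $A$ and $B$ we also have $1\le B(R)\le L$ and $|A(R)+\theta_tB(R)|\le m$.

For each clause, choose a set $J$ that contains its blocks, and assign the clause to the index $t$ with $\theta_t=\Theta_J(R)$. Let $f_t(z)$ count the clauses assigned to $t$ that are satisfied when each block $b$ receives the residue $\widetilde z(b)\bmod q$. For the index with $\theta_t=0$, add $M+1$ whenever $\widetilde z$ is admissible. Thus we can take $U=2M+1$.

Let $\ell=B(R)$ with $B$ admissible. Because of the added $M+1$, the maximum that defines $F(\ell)$ is attained at some $i=A(R)$ with $A$ admissible. For any such $i$, the argument $i+\Theta_J(R)\ell$ decodes to $A+\Theta_JB$. So every clause is evaluated on the same assignment (9). The formula is therefore satisfiable if and only if $F(B(R))=2M+1$ for some admissible $B$.

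The tables take $m\cdot\nu^{O(1)}$ time to build, and $m=O(2^{\nu(1+k/h)/2})$. Lemma 14 produces $N=\Theta(m)$ arrivals, with constant $D$ and numbers bounded by $N^c$ for a constant $c$. An amortized bound of $O(N^{1-\varepsilon})$ would decide the formula in $m^{2-\varepsilon}\nu^{O(1)}$ time. Since

$$\left(1-\frac\varepsilon2\right)\left(1+\frac kh\right)\le1-\frac\varepsilon4,$$

this is $O(2^{(1-\varepsilon/5)\nu})$, contrary to the choice of $k$. □

### 5.5 Few Servers

*Proof of Theorem 6* Shift the sequences so that their entries lie in $\{0,\dots,V\}$. Take $K=2$, $(\theta_1,\theta_2)=(0,1)$ and $m=L=2n$. For $1\le i\le n$, set

$$f_1(-i)=a_i+V+1,\qquad f_2(i)=b_i+V+1,$$

and let all other entries be zero. A sum that includes a zero entry is at most $2V+1$. Hence, for $2\le\ell\le2n$,

$$F(\ell)=2V+2+\max_{i+j=\ell}(a_i+b_j).$$

Now apply Lemma 14. □

With one server fewer, the two-sided problem is easy. A single median on the undirected line is found by binary search in the prefix sums. For two servers on the directed line, the area in (8) is an affine function of $(X_{s_1},Y_{s_1},X_{s_1}Y_{s_1})$. Maximizing it is an extreme-point query in a growing three-dimensional point set. Applying the logarithmic method [5] to static convex hulls answers such queries in polylogarithmic amortized time.

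## 6 Open Problems

Theorem 3 keeps the amortized bound of [4] but not its worst-case bound, since one heavy user can move every window by its full length. Can $O(N)$ space be combined with $O(D\log N)$ worst-case time for period 1? Can all of $H(1,n),\dots,H(D,n)$ be reported in $O(D)$ amortized time and $o(DN)$ space?

In Theorem 5 the number of servers depends on $\varepsilon$. Is there a single constant $D$ for which SETH excludes $O(N^{1-\varepsilon})$ amortized time for every $\varepsilon>0$?

## References

1. Aggarwal, A., Klawe, M.M., Moran, S., Shor, P.W., Wilber, R.E.: Geometric applications of a matrix-searching algorithm. Algorithmica **2**, 195–208 (1987)
2. Aggarwal, A., Schieber, B., Tokuyama, T.: Finding a minimum-weight k-link path in graphs with the concave Monge property and applications. Discrete Comput. Geom. **12**, 263–280 (1994)
3. Auletta, V., Parente, D., Persiano, G.: Placing resources on a growing line. J. Algorithms **26**(1), 87–100 (1998)
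4. Bar-Noy, A., Golin, M.J., Zhang, Y.: Online dynamic programming speedups. Theory Comput. Syst. **45**, 429–445 (2009)
5. Bentley, J.L., Saxe, J.B.: Decomposable searching problems I: Static-to-dynamic transformation. J. Algorithms **1**(4), 301–358 (1980)
6. Bhattacharya, S., Costa, M., Lattanzi, S., Parotsidis, N.: Fully dynamic k-clustering in Õ(k) update time. arXiv:2310.17420 (2023)
7. Boyce, J.E., Dobkin, D.P., Drysdale, R.L., Guibas, L.J.: Finding extremal polygons. SIAM J. Comput. **14**(1), 134–147 (1985)
8. Chi, S., Lian, J.: A deterministic O(n log n) algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194 (2026)
9. Fleischer, R., Golin, M.J., Zhang, Y.: Online maintenance of k-medians and k-covers on a line. Algorithmica **45**(4), 549–567 (2006)
10. Golin, M.J., Zhang, Y.: A dynamic programming approach to length-limited Huffman coding: Space reduction with the Monge property. IEEE Trans. Inf. Theory **56**(8), 3918–3929 (2010)
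11. Henzinger, M., Kale, S.: Fully-dynamic coresets. arXiv:2004.14891 (2020)
12. Hirschberg, D.S.: A linear space algorithm for computing maximal common subsequences. Commun. ACM **18**(6), 341–343 (1975)
13. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. J. Comput. Syst. Sci. **62**(2), 367–375 (2001)
14. Katajainen, J., Moffat, A., Turpin, A.: A fast and space-economical algorithm for length-limited coding. In: Proceedings of the 6th International Symposium on Algorithms and Computation, pp. 12–21 (1995)
15. Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci. **348**(2–3), 357–365 (2005)
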